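# Joint Time and Ratio Average Cost Optimality for Stable Semi-Markov Control Processes: Two, Three and Four Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ratio and the time expected average costs of a semi-Markov control process are read from two different clocks, the number of transitions and the elapsed time. We determine what one policy can achieve under both criteria at once. The spaces are Borel, and the costs and mean holding times may be unbounded. We assume growth, drift, minorization and continuity/compactness conditions, together with regularity and statewise uniform integrability of the holding times. We prove that: (i) for every history-dependent policy, one mixture of randomized stationary policies is at least as good under both criteria for all admissible costs; (ii) a feasible problem with $q$ constraints, in which both criteria may occur, has an optimal mixture of at most $q+1$ such policies, and this number is sharp; (iii) with a third clock both statements fail, but some mixture of at most $q+1$ policies that are periodic in the logarithm of the number of transitions is optimal; (iv) with four clocks feasible problems still have optimal policies, but possibly no mixture of such periodic policies is feasible.

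## 1 Introduction

The *ratio expected average cost* (ratio-EAC) and the *time expected average cost* (time-EAC) of a stable semi-Markov control model agree on stationary policies. They need not agree on other policies. If a stationary policy is drawn at random at the start, the first criterion is a ratio of means and the second is a mean of ratios. A general policy can do much more, since it may keep changing the speed of the transitions on ever longer time scales. We ask whether this freedom gives any advantage over an initial lottery when both criteria are taken into account.

Under the assumptions of Section 4 it gives none (Theorem 4.6). This depends on there being only two clocks. Suppose the transitions also consume resources, and some costs are averaged per unit of resource. With three clocks it can be necessary to cycle forever, periodically in the logarithm of the number of transitions, and mixtures of such cycles always suffice. With four clocks they do not (Theorems 4.9 and 4.10). For any number of clocks, a linear program describes what can be achieved (Theorem 4.8).

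Equality of the two criteria on stationary policies, and of their optimal values, goes back to Ross [14] and Schäl [15] for countable models. Borel models are treated by Jaśkiewicz [12] and by Luque-Vásquez and Vega-Amaya [13], whose framework we adopt. Feinberg [10] solved finite constrained problems in which the constraints are of the same type as the objective, and showed that a randomized stationary policy is optimal in the unichain case. Wei and Guo [19] study the ratio and the time constrained problems on Polish spaces. We know of no earlier solution of problems containing both types of criteria. For these, randomized stationary policies and mixtures of deterministic ones can each be insufficient, even with a single state. We do not treat multichain models.

Our approach is to average, with logarithmic weights, the joint law of the current state–control pair and the mean of the *past* holding times. That mean obeys a stochastic approximation recursion; occupation measures are used for such recursions in [4] and [7]. In the limit we obtain a divergence-free flow whose dimension is one less than the number of clocks. In deterministic control, the sufficiency of steady states on the line and of periodic orbits in the plane is known from [3], [2] and [8]. For the planar step we use a decomposition theorem of Bonicatto and Gusev [6]. Our last example is built on the irrational winding of a torus, Smirnov's obstruction [17] to such decompositions. The two-clock formula is a nonstationary counterpart of Palm inversion for nonergodic point processes (see [16]).

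Sections 2 and 3 describe the model and the criteria. Section 4 contains the assumptions and results, and Section 5 the proofs.

We write $\mu(g)$ for $\int g\,d\mu$, $\mathbf I$ for indicators, and $a\vee b$ for $\max(a,b)$. Measurability is understood in the Borel sense.

## 2 The model

Fix $d\ge1$. The model consists of the following objects.

- The *state space* $\mathbf X$ and the *control space* $\mathbf A$ are Borel spaces.
- The sets $A(x)$ of *admissible controls* have a Borel graph $\mathbb K=\{(x,a):a\in A(x)\}$, which admits a measurable selector.
- A stochastic kernel on $\mathbf X\times\mathbb R_+^d$ given $\mathbb K$ is the joint law of the next state and of the vector of *clock increments*. Its state marginal is $Q(\cdot|x,a)$. The $i$th increment has distribution function $F^i(\cdot|x,a)$ and mean $\tau^i(x,a)$.

Put $\tau=(\tau^1,\dots,\tau^d)$ and $Qv(x,a)=\int v(y)Q(dy|x,a)$. Let $x_k$, $a_k$ and $\delta_{k+1}$ be the state, control and increment at stage $k$, and let

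$$T_0:=0,\qquad T_n:=\delta_1+\dots+\delta_n\in\mathbb R^d_+ .$$

There are $d+1$ clocks: the counter $n$, the time $T^1_n$, and $T_n^2,\dots,T_n^d$. **The usual semi-Markov control model is the case $d=1$**, in which we omit the superscript.

A *policy* $\pi\in\Pi$ chooses $a_n\in A(x_n)$ by a stochastic kernel given the history $(x_0,a_0,\delta_1,\dots,\delta_n,x_n)$. This history generates the σ-algebra $\mathcal F_n$. The initial state $x_0$ is arbitrary but fixed, and $E^\pi$ denotes expectation under $\pi$.

A *stationary* policy is a kernel $f(da|x)$, so it may be randomized. We write $Q_f$ and $c_f$ for the averages of $Q$ and of a function $c$ with respect to $f$.

A *mixture* draws one policy from a measurable family at the start and follows it forever. The resulting law is that of a policy in $\Pi$, namely the one given by the conditional laws of $a_n$ given $\mathcal F_n$.

## 3 Expected average cost criteria

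Let $c$ be a measurable function on $\mathbb K$, the mean cost of one stage. The expected cost until clock $i$ reads $t$ is

$$J^i_t(\pi,c):=E^\pi\sum_{k\ge0}c(x_k,a_k)\mathbf I_{[T^i_k\le t]} .$$

The time-EAC for clock $i$ and the ratio-EAC are

$$J^i(\pi,c):=\limsup_{t\to\infty}\frac{J_t^i(\pi,c)}t,\qquad \Phi(\pi,c):=\limsup_{n\to\infty}\frac{E^\pi\sum_{k<n}c(x_k,a_k)}{E^\pi T^1_n}. \tag{1}$$

We also write $J^0:=\Phi$. For $d=1$ we write $J:=J^1$ and $N(t):=\sup\{n:T_n\le t\}$.

Take costs $c_0,\dots,c_q$, indices $i_0,\dots,i_q\in\{0,\dots,d\}$ and real numbers $z_1,\dots,z_q$. The *constrained problem* is

$$\text{minimize } J^{i_0}(\pi,c_0)\text{ over }\pi\in\Pi\quad\text{subject to}\quad J^{i_l}(\pi,c_l)\le z_l,\quad 1\le l\le q. \tag{CP}$$

## 4 Assumptions and Main Results

The growth, stability and continuity conditions are taken from [13].

**Assumption 4.1.** There are a measurable function $W\ge1$ on $\mathbf X$, a nonzero measure $\nu$ with $\nu(W)<\infty$, a measurable function $\phi\ge0$ on $\mathbb K$, and constants $M>0$ and $\beta\in(0,1)$ such that, on $\mathbb K$:

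(a) $\tau^i(x,a)\le MW(x)$ for all $i$;

(b) $Q(\cdot|x,a)\ge\phi(x,a)\nu(\cdot)$;

(c) $QW(x,a)\le\beta W(x)+\phi(x,a)\nu(W)$.

**Assumption 4.2.** For each $x$, the set $A(x)$ is compact, and $\tau(x,\cdot)$, $\phi(x,\cdot)$ and $Qv(x,\cdot)$ are continuous on it, where $v$ is $W$ or any bounded measurable function.

**Assumption 4.3.** There are constants $\sigma,\epsilon>0$, and measurable functions $\kappa_j$ on $\mathbf X$ tending to zero pointwise as $j\to\infty$, such that for all $i$, $j$ and $(x,a)\in\mathbb K$:

(a) $F^i(\sigma|x,a)\le1-\epsilon$;

(b) $\int(s-j)^+F^i(ds|x,a)\le\kappa_j(x)$.

Part (a) is the usual regularity condition. Part (b) is not assumed in [13], but it cannot be omitted here (Remark 4.11). It asks for no uniformity in $x$, so it is weaker than the condition in the corrigendum to [12]. By Dini's theorem it holds if each $F^i(\cdot|x,a)$ is weakly continuous in $a$, and in particular if the sets $A(x)$ are finite.

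Let $B_W(\mathbf X)$ and $B_W(\mathbb K)$ be the spaces of measurable functions with $\|g\|_W:=\sup|g|/W<\infty$. A cost $c$ is *admissible* if $c\in B_W(\mathbb K)$ and each $c(x,\cdot)$ is lower semicontinuous. Put

$$B_0:=\frac{\nu(W)}{(1-\beta)\nu(\mathbf X)},\qquad D:=[\epsilon\sigma,MB_0]^d .$$

**Remark 4.4.** We recall the fixed-point argument of [18], because we need its uniform bounds. We have $\phi\le1/\nu(\mathbf X)$, and the kernel $\widehat Q:=Q-\phi\nu\ge0$ satisfies $\widehat QW\le\beta W$. For stationary $f$, let $\zeta:=\sum_{n\ge0}\nu\widehat Q_f^{\,n}$.

(a) Comparing total masses in $\zeta=\nu+\zeta\widehat Q_f$ gives $\zeta(\phi_f)=1$, so $\zeta$ is $Q_f$-invariant. Any invariant probability $p$ satisfies $p=p(\phi_f)\nu+p\widehat Q_f$. Since $\widehat Q_f^{\,n}1\le\min(1,\beta^nW)$, iteration gives $p=p(\phi_f)\zeta$. Hence $p$ is unique and $p(W)\le B_0$. We call $\mu_f(dx,da):=p(dx)f(da|x)$ the *occupation measure* of $f$.

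(b) For $c\in B_W(\mathbb K)$, the function $h:=\sum_n\widehat Q_f^{\,n}(c_f-\mu_f(c))$ has $\nu(h)=0$. Therefore

$$h=c_f-\mu_f(c)+Q_fh,\qquad \|h\|_W\le\frac{1+B_0}{1-\beta}\|c\|_W. \tag{2}$$

(c) By disintegration, the set $\mathcal M$ of occupation measures consists of all probabilities $\mu$ on $\mathbb K$ with $\mu(Qv)=\mu(v)$ for bounded measurable $v$. Thus $\mathcal M$ is closed under averaging, and $\mu(\tau)\in D$ for $\mu\in\mathcal M$. A stationary policy with occupation measure $\mu$ can be chosen measurably in $\mu$ [5, Proposition 7.27].

**Definition 4.5.** A *schedule* is a measurable map $s\mapsto m_s$ from $\mathbb R$ to $\mathcal M$. At the stages $j^2\le k<(j+1)^2$, the policy $\pi[m]$ uses a stationary policy with occupation measure

$$\bar m_j:=\frac1{2j+1}\int_{j^2}^{(j+1)^2}m_{\log r}\,dr .$$

If $m$ is periodic and $\theta$ is uniform on a period, the mixture of the policies $\pi[m_{\theta+\cdot}]$ is called *log-periodic*. Stationary policies correspond to constant schedules.

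Our first result concerns the usual model.

**Theorem 4.6.** Let $d=1$ and let Assumptions 4.1–4.3 hold. For each $\pi\in\Pi$ there are a probability $\lambda$ on $D$ and a measurable family of stationary policies $f_u$, with occupation measures $\mu_u$, whose $\lambda$-mixture $\bar\pi$ satisfies

$$J(\pi,c)\ge J(\bar\pi,c)=\int\frac{\mu_u(c)}{\mu_u(\tau)}\lambda(du),\qquad \Phi(\pi,c)\ge\Phi(\bar\pi,c)=\frac{\int\mu_u(c)\lambda(du)}{\int\mu_u(\tau)\lambda(du)} \tag{3}$$

for every admissible $c$. Each inequality is an equality if $c$ is continuous in the control and the upper limit on its left side is a limit.

Consequently, the agreement of the two criteria can be tested on constant costs.

**Corollary 4.7.** Under the hypotheses of Theorem 4.6, suppose that

$$\limsup_{t\to\infty}\frac{E^\pi N(t)}t\cdot\limsup_{n\to\infty}\frac{E^\pi T_n}n\le1 .$$

Then $\bar\pi$ can be taken stationary. In particular, $J(\pi,c)=\Phi(\pi,c)$ for every $c\in B_W(\mathbb K)$ that is continuous in the control and for which both are limits.

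For general $d$, call a probability $\Lambda(dx,da,du)=\mu_u(dx,da)\lambda(du)$ on $\mathbb K\times D$ *balanced* if $\mu_u\in\mathcal M$ for all $u$ and

$$\int\nabla g(u)\cdot[\mu_u(\tau)-u]\,\lambda(du)=0\qquad\forall g\in C_c^\infty(\mathbb R^d). \tag{4}$$

These conditions are linear in $\Lambda$. Define

$$V^0(\Lambda,c):=\Lambda(c)/\Lambda(\tau^1),\qquad V^i(\Lambda,c):=\Lambda(c/u_i),\quad1\le i\le d.$$

**Theorem 4.8.** Let Assumptions 4.1–4.3 hold.

(a) For each $\pi\in\Pi$ there is a balanced $\Lambda$ with $J^i(\pi,c)\ge V^i(\Lambda,c)$ for all $0\le i\le d$ and all admissible $c$.

(b) For each balanced $\Lambda$ there is $\pi\in\Pi$ with $J^i(\pi,c)=V^i(\Lambda,c)$ for all $0\le i\le d$ and all $c\in B_W(\mathbb K)$. For this policy the upper limits in (1) are limits.

**Theorem 4.9.** Let Assumptions 4.1–4.3 hold. If (CP) is feasible and its costs are admissible, then it has an optimal policy. This policy can be chosen as:

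(a) a mixture of at most $q+1$ stationary policies, if $d=1$;

(b) a mixture of at most $q+1$ log-periodic policies, if $d=2$.

The next theorem shows that these distinctions are necessary.

**Theorem 4.10.** Each of the following occurs in a one-state model with deterministic increments that satisfies Assumptions 4.1–4.3, for a feasible (CP) with continuous costs.

(a) For $d=1$ and any $q\ge1$, no mixture of fewer than $q+1$ stationary policies is optimal. In another problem with $d=q=1$, no mixture of deterministic stationary policies is optimal.

(b) For $d=2$ and four controls, no mixture of stationary policies is feasible.

(c) For $d=3$ and a compact control set, no mixture of log-periodic policies is feasible.

**Remark 4.11.** Theorem 4.6 is false without Assumption 4.3(b). Take one state and $\mathbf A=\{1,2,\dots,\infty\}$. Under control $j<\infty$, let the holding time be $1+2^j$ with probability $2^{-j}$ and $1$ otherwise. Under $\infty$, let it be $2$. Then $\tau\equiv2$, and every mixture of stationary policies has $J(\cdot,-1)=-1/2$. The policy $a_k=k+1$ has $N(t)\le t$ and, by the Borel–Cantelli lemma, $N(t)/t\to1$. It therefore has $J(\cdot,-1)=-1$.

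Since $\Phi(\cdot,-1)\equiv-1/2$, the equality of optimal values in [13, Theorem 4.9] also needs an additional hypothesis when costs may be negative. The proofs below do not use the theorems of [13].

## 5 Proofs

Assumptions 4.1–4.3 are in force. The letter $L$ denotes constants that do not depend on the policy. We put

$$U_k:=T_k/k\quad(k\ge1),\qquad\eta:=\epsilon\sigma/4 .$$

We use two standard facts. First, $Qw(x,\cdot)$ is continuous for $w\in B_W(\mathbf X)$ [11, Lemma 8.3.7]. Second, the minimum over the compact sections of a Borel set of a measurable function, lower semicontinuous on each section, is measurable [9].

**Lemma 5.1.** (a) $E^\pi[W(x_k)|\mathcal F_j]\le\beta^{k-j}W(x_j)+B_0$ for $j\le k$.

(b) If $w_j\in B_W(\mathbf X)$ and $w_j\downarrow0$ pointwise, then $\sup_{\pi,k}E^\pi w_j(x_k)\to0$ and $\sup_{\mu\in\mathcal M}\mu(w_j)\to0$.

(c) The sequences $W(x_k)$, $\delta_k$ and $U_k$ are uniformly integrable under every policy.

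(d) $\sum_kE^\pi[W(x_k);\,T_k^i<\eta k]\le L$. Consequently $|J^i_t(\pi,c)|\le L\|c\|_W(1+t)$.

**Proof of Lemma 5.1.** Part (a) follows by iterating Assumption 4.1(c).

For $0\le w\in B_W(\mathbf X)$, let $Hw(x):=\max_{a\in A(x)}\widehat Qw(x,a)$. Then $\|Hw\|_W\le\beta\|w\|_W$ and

$$E^\pi w(x_k)\le E^\pi Hw(x_{k-1})+\nu(w)/\nu(\mathbf X).$$

Iteration and Remark 4.4(a) show that $E^\pi w(x_k)$ and $\mu(w)$ are both at most

$$\sum_{n\ge0}\big[H^nw(x_0)+\nu(H^nw)/\nu(\mathbf X)\big].$$

If $w_j\downarrow0$, then $\widehat Qw_j\downarrow0$, and Dini's theorem gives $Hw_j\downarrow0$. By induction $H^nw_j\downarrow0$ for each $n$, and dominated convergence proves (b).

For (c), apply (b) to $(W-j)^+$ and to $\min(MW,\kappa_1,\dots,\kappa_j)$. Averaging preserves uniform integrability, which settles the case of $U_k$.

For (d), let $j=\lceil k/2\rceil$. If $T^i_k<\eta k$, then fewer than $\epsilon j/2$ of the increments $\delta^i_1,\dots,\delta^i_j$ exceed $\sigma$. The latter event belongs to $\mathcal F_j$. By Assumption 4.3(a) and Azuma's inequality, its probability is at most $e^{-\epsilon^2j/8}$. Hence, by (a),

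$$E^\pi[W(x_k);\,T_k^i<\eta k]\le\beta^{k-j}(W(x_0)+B_0)+B_0e^{-\epsilon^2j/8},$$

which is summable in $k$. The last claim follows because $T_k^i\le t$ and $k>t/\eta$ imply $T_k^i<\eta k$. ■

Let $\mathcal C$ be the vector lattice of measurable functions $g(x,a,u)$ on $\mathbb K\times\mathbb R_+^d$ that are continuous in $(a,u)$ and bounded in modulus by a multiple of $W(x)$. Fix a free ultrafilter on $\mathbb N$, and let $\operatorname{Lim}$ denote the limit along it.

**Lemma 5.2.** Let $\Lambda_n$ be probabilities on $\mathbb K\times\mathbb R^d_+$ with $\sup_n\Lambda_n(W+|u|)<\infty$. Suppose that $\sup_n\Lambda_n(w_j)\to0$ for every sequence $w_j$ as in Lemma 5.1(b). Then there is a probability $\Lambda$ such that

$$\Lambda(g)=\operatorname{Lim}\Lambda_n(g),\qquad\Lambda(c\,\psi)\le\operatorname{Lim}\Lambda_n(c\,\psi)$$

for all $g\in\mathcal C$, all admissible $c$, and all bounded continuous $\psi(u)\ge0$.

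**Proof of Lemma 5.2.** The functional $g\mapsto\operatorname{Lim}\Lambda_n(g)$ is positive and linear on $\mathcal C$. Let $g_j\downarrow0$ in $\mathcal C$, with $g_1\le W$. By Dini's theorem, the measurable functions

$$w_j(x):=\max\{g_j(x,a,u):a\in A(x),\ |u|\le R\}$$

decrease to zero. Moreover $g_j\le w_j+(W-K)^++K|u|/R$. Letting $j$, then $R$, then $K$ tend to infinity gives $\operatorname{Lim}\Lambda_n(g_j)\to0$. The Daniell–Stone theorem now provides $\Lambda$ on the σ-algebra generated by $\mathcal C$, which is the Borel σ-algebra.

For admissible $c$, the functions

$$c^{(j)}(x,a):=\min_{a'\in A(x)}\big[c(x,a')+j\,\mathrm{dist}(a,a')\big]$$

belong to $\mathcal C$ and increase to $c$. Since $\Lambda(c^{(j)}\psi)\le\operatorname{Lim}\Lambda_n(c\psi)$, monotone convergence gives the inequality. ■

**Proof of Theorem 4.8(a).** Write $E=E^\pi$ and $\ell_n=\sum_{k=1}^n1/k$. Define

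$$\Lambda_n(g):=\frac1{\ell_n}\sum_{k=1}^n\frac1k\,Eg(x_k,a_k,U_k).$$

By Lemma 5.1, Lemma 5.2 applies. Disintegrate the limit as $\Lambda=\mu_u(dx,da)\lambda(du)$. We shall use the recursion

$$\Delta_k:=U_{k+1}-U_k=\frac{\delta_{k+1}-U_k}{k+1}, \tag{5}$$

whose numerators are uniformly integrable.

*Step 1: invariance.* Let $v$ be bounded and measurable, let $g(u)$ be bounded and Lipschitz, and put $e_k=E[g(U_k)v(x_k)]$. By (5),

$$E[g(U_k)Qv(x_k,a_k)]=E[g(U_k)v(x_{k+1})]=e_{k+1}+O(1/k).$$

Summation by parts shows that $\sum_{k\le n}(e_{k+1}-e_k)/k$ is bounded. Therefore

$$\Lambda\big(g\,(Qv-v)\big)=0. \tag{6}$$

Let $v$ run through the indicators of a countable generating algebra. We obtain $\mu_u\in\mathcal M$ for $\lambda$-almost all $u$, and we redefine $\mu_u$ on the exceptional set.

*Step 2: balance.* Let $g\in C^2(\mathbb R^d)$ be such that $g$, $\nabla g$, $\nabla^2g$ and $u\cdot\nabla g$ are bounded. Then

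$$|g(U_{k+1})-g(U_k)-\nabla g(U_k)\cdot\Delta_k|\le L\min(|\Delta_k|,|\Delta_k|^2).$$

By (5) and uniform integrability, the right side has expectation $o(1/k)$. Hence

$$Eg(U_{k+1})-Eg(U_k)=\frac1kE\big[\nabla g(U_k)\cdot(\tau(x_k,a_k)-U_k)\big]+o(1/k).$$

Summing over $k$ and dividing by $\ell_n$ proves the identity (4) for this $g$.

Now take $g(u)=G(u_i)$, where $G'\ge0$ is smooth and has compact support in $(-\infty,\epsilon\sigma)$ or in $(MB_0,\infty)$. Since $\mu_u(\tau)\in D$, the factor $\mu_u(\tau^i)-u_i$ has a strict and constant sign where $G'(u_i)>0$. It follows that $\lambda(D)=1$, so $\Lambda$ is balanced.

*Step 3: the ratio-EAC.* Let $\rho=\Phi(\pi,c)$ and $S_n=E\sum_{k<n}(c-\rho\tau^1)(x_k,a_k)$. Since $\epsilon\sigma n\le ET^1_n\le Ln$, the number $\rho$ is finite and $S_n^+=o(n)$. Thus

$$\ell_n\Lambda_n(c-\rho\tau^1)=\frac{S_{n+1}}n-S_1+\sum_{k=2}^n\frac{S_k}{k(k-1)}\le o(\ell_n).$$

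Lemma 5.2 gives $\Lambda(c)\le\rho\Lambda(\tau^1)$.

*Step 4: the time-EAC.* By Fubini's theorem and the definition of $\Lambda_n$,

$$\int_1^n\frac{J^i_t(\pi,c)}{t^2}\,dt=\sum_{k\ge0}E\Big[c(x_k,a_k)\Big(\frac1{T_k^i\vee1}-\frac1n\Big)^+\Big], \tag{7}$$

$$\ell_n\Lambda_n\Big(\frac c{u_i\vee\eta}\Big)=\sum_{k=1}^nE\Big[\frac{c(x_k,a_k)}{T^i_k\vee\eta k}\Big]. \tag{8}$$

We claim that (7) and (8) differ by $O(1)$. The weights multiplying $c(x_k,a_k)$ are bounded by $1\vee\eta^{-1}$. By Lemma 5.1, the indices $k<1/\eta$ and the events $\{T_k^i<\eta k\}$ therefore contribute $O(1)$ to both sums. In the remaining case $T^i_k\ge\eta k\ge1$, and the two weights differ by at most

- $1/n$, if $k\le n$;
- $1/(\eta n)$, if $n<k\le n/\eta$;
- zero, for all other $k$.

Since $E|c(x_k,a_k)|$ is bounded, the claim follows.

The left side of (7) is at most $(J^i(\pi,c)+o(1))\ell_n$. As $u_i\vee\eta=u_i$ on $D$, Lemma 5.2 gives $\Lambda(c/u_i)\le J^i(\pi,c)$. ■

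For the converse we first compute the costs of $\pi[m]$. Given a schedule $m$ and $c\in B_W(\mathbb K)$, let

$$\Gamma(r):=\int_0^rm_{\log v}(c)\,dv,\qquad\Theta(r):=\int_0^rm_{\log v}(\tau)\,dv.$$

**Lemma 5.3.** Under $\pi[m]$ we have $E\sum_{k<n}c(x_k,a_k)=\Gamma(n)+o(n)$ and

$$J_t^i(\pi[m],c)=\int_0^\infty m_{\log r}(c)\,\mathbf I_{[\Theta^i(r)\le t]}\,dr+o(t).$$

**Proof of Lemma 5.3.** Let $\xi_k$ be uniformly integrable martingale differences. Truncation at level $K$, centering and Doob's inequality give

$$E\max_{l\le n}\Big|\sum_{k<l}\xi_k\Big|\le2K\sqrt n+2n\sup_kE[|\xi_k|;\,|\xi_k|>K].$$

Hence the left side is $o(n)$. Similarly, Lemma 5.1(c) gives $E\max_{k\le n}W(x_k)=o(n)$.

Let $h_j$ solve (2) for the stationary policy used in block $j$. Apply the preceding estimate to

$$\xi_k=c(x_k,a_k)-\bar m_j(c)+h_j(x_{k+1})-h_j(x_k),\qquad j^2\le k<(j+1)^2 .$$

The terms in $h_j$ telescope within each block. Their partial sums up to stage $n$ are therefore bounded by

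$$L\sum_{j\le\sqrt n}W(x_{j^2})+L\max_{k\le n}W(x_k),$$

which has expectation $o(n)$. The partial sums of the terms $\bar m_j(c)$ agree with $\Gamma$ at the squares, so they differ from it by $O(\sqrt n)$. This proves the first of the estimates

$$E\max_{l\le n}\Big|\sum_{k<l}c(x_k,a_k)-\Gamma(l)\Big|=o(n),\qquad E\max_{l\le n}|T^i_l-\Theta^i(l)|=o(n). \tag{9}$$

The second follows by taking $c=\tau^i$ and adding the uniformly integrable martingale differences $\delta^i_{k+1}-\tau^i(x_k,a_k)$.

Given $t$, let $n=\lfloor t/\eta\rfloor+1$, and let $n^*$ be the number of indices $0\le k<n$ with $T^i_k\le t$. By Lemma 5.1(d), the stages $k\ge n$ contribute $O(1)$ to $J_t^i$. So (9) gives $J^i_t=E\Gamma(n^*)+o(t)$.

We have $T^i_{n^*-1}\le t$. Also $T^i_{n^*}>t$ if $n^*<n$, while $\Theta^i(n^*)>t$ if $n^*=n$. In both cases

$$|\Theta^i(n^*)-t|\le MB_0+\max_{l\le n}|T_l^i-\Theta^i(l)|.$$

Let $r_t$ solve $\Theta^i(r_t)=t$. The slope of $\Theta^i$ is at least $\epsilon\sigma$, so $E|n^*-r_t|=o(t)$. Since $\Gamma$ is Lipschitz, $J^i_t=\Gamma(r_t)+o(t)$, as required. ■

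To each schedule we attach the path

$$Y(s):=e^{-s}\Theta(e^s)=\int_{-\infty}^se^{v-s}m_v(\tau)\,dv\in D. \tag{10}$$

It is the only bounded solution on $\mathbb R$ of $\dot Y=m_s(\tau)-Y$. Call a random schedule *steady* if the law of $(m_s,Y(s))$ does not depend on $s$. Examples are random constant schedules, periodic schedules with uniform phase, and mixtures of these. We write $\mathbf E$ for expectation over the schedule.

**Lemma 5.4.** Let $\pi$ be the mixture of the policies $\pi[m]$ over a steady random schedule. For $c\in B_W(\mathbb K)$, the upper limits in (1) are limits, and

$$\Phi(\pi,c)=\frac{\mathbf E\,m_0(c)}{\mathbf E\,m_0(\tau^1)},\qquad J^i(\pi,c)=\mathbf E\,\frac{m_0(c)}{Y_i(0)},\quad 1\le i\le d. \tag{11}$$

Moreover $n^{-1}E^\pi\sum_{k<n}c(x_k,a_k)\to\mathbf E\,m_0(c)$, and $\mathbf E\,m_0(\tau)=\mathbf EY(0)$.

**Proof of Lemma 5.4.** Steadiness gives $\mathbf E\Gamma(n)=n\mathbf E\,m_0(c)$. Since $\Theta(r)=rY(\log r)$, it also gives

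$$\mathbf E\int_0^\infty m_{\log r}(c)\mathbf I_{[\Theta^i(r)\le t]}\,dr=\int_0^\infty\mathbf E\big[m_0(c)\mathbf I_{[rY_i(0)\le t]}\big]\,dr=t\,\mathbf E\,\frac{m_0(c)}{Y_i(0)} .$$

By Lemma 5.1, the errors in Lemma 5.3 are $O(n)$ and $O(t)$ uniformly in $m$. Dominated convergence therefore proves the assertions on the costs. The last identity follows from (10). ■

We need two published results on divergence-free measures. For a Lipschitz curve $\gamma$ on $[0,1]$, let $[\gamma]$ be the vector measure $\psi\mapsto\int_0^1\psi(\gamma(s))\cdot\gamma'(s)\,ds$. If $\gamma$ is simple, the total variation $|[\gamma]|$ is arc length on the curve.

**Proposition 5.5.** Let $\lambda$ be a probability on $\mathbb R^d$, and let $b$ be a bounded measurable vector field with $\int\nabla g\cdot b\,d\lambda=0$ for all $g\in C_c^\infty(\mathbb R^d)$.

(a) ([1, Theorem 8.2.1].) There is a random absolutely continuous path $y$ on $[0,1]$ such that $\dot y=b(y)$ almost everywhere and each $y(s)$ has law $\lambda$.

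(b) ([6, Main Theorem].) If $d=2$, there is a nonnegative measure $\chi$ on Lipschitz curves such that

$$b\lambda=\int[\gamma]\,\chi(d\gamma),\qquad|b|\lambda=\int|[\gamma]|\,\chi(d\gamma), \tag{12}$$

and $\chi$-almost every $[\gamma]$ is induced by a simple closed Lipschitz curve.

For a balanced $\Lambda$, we apply this with $b(u):=\mu_u(\tau)-u$ on $D$ and $b:=0$ elsewhere.

**Proof of Theorem 4.8(b).** Both ends of the path in Proposition 5.5(a) have law $\lambda$. Its conditional law given the starting point therefore defines a stationary two-sided Markov chain of path segments. Joining them gives a solution $y$ of $\dot y=b(y)$ on $\mathbb R$, with values in $D$, such that each $y(s)$ has law $\lambda$.

Put $m_s:=\mu_{y(s)}$. Then $y$ is bounded and $\dot y=m_s(\tau)-y$, so $Y=y$. The schedule is steady, and (11) gives the result. ■

**Proof of Theorem 4.6.** Take $\Lambda$ from Theorem 4.8(a). For $d=1$, every smooth function on $D$ is the restriction of some $g'$ with $g\in C_c^\infty(\mathbb R)$. Hence (4) reduces to

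$$\mu_u(\tau)=u\qquad\text{for $\lambda$-almost all }u. \tag{13}$$

Draw $u$ from $\lambda$ and use the constant schedule $\mu_u$. Then $Y\equiv u$, so (11) and Theorem 4.8(a) give (3). The statement on equality follows by applying (3) to both $c$ and $-c$. ■

**Proof of Corollary 4.7.** Use (13) in (3), with $c=1$ in the first inequality and $c=-1$ in the second. This gives

$$\limsup_t\frac{E^\pi N(t)}t\ge\int u^{-1}\,d\lambda,\qquad\limsup_n\frac{E^\pi T_n}n\ge\int u\,d\lambda.$$

By Jensen's inequality, the product of the two integrals exceeds $1$ unless $\lambda$ is a point mass. ■

**Proof of Theorem 4.9.** *Existence.* Let $z_0$ be the value of (CP), which is finite by Lemma 5.1. For $0\le l\le q$, put

$$g_l:=\begin{cases}c_l-z_l\tau^1&\text{if }i_l=0,\\ c_l/u_{i_l}-z_l&\text{otherwise.}\end{cases}$$

Apply Theorem 4.8(a) to a minimizing sequence of feasible policies. We get balanced measures $\Lambda^n$ with $\limsup_n\Lambda^n(g_l)\le0$ for all $l$.

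By Lemma 5.1(b), Lemma 5.2 applies to $\Lambda^n$. The limit $\Lambda$ is carried by $\mathbb K\times D$ and inherits (4) and (6), so it is balanced. It satisfies

$$\Lambda(g_l)\le0,\qquad0\le l\le q. \tag{14}$$

The policy given by Theorem 4.8(b) is therefore optimal.

*Decomposition.* For a schedule $m$ of period $p$, define the measure

$$\Lambda_m(g):=\frac1p\int_0^pm_s\big(g(\cdot,\cdot,Y(s))\big)\,ds .$$

By Lemma 5.4, a finite mixture of log-periodic policies has costs $V^i(\Lambda',c)$, where $\Lambda'$ is the corresponding convex combination of the measures $\Lambda_m$.

If $d=1$, then (13) shows that $\Lambda$ is an average of measures $\Lambda_m$ with $m$ constant. We claim that for $d=2$ it is an average of measures $\Lambda_m$ with $m$ periodic.

The part of $\lambda$ on $\{b=0\}$ again corresponds to constant schedules. For the rest, use (12). Its second identity shows that, for $\chi$-almost every $\gamma$, we have $b\ne0$ almost everywhere along $\gamma$. Test the first identity against $b/|b|$ and compare with the second. This shows that the unit tangent of $\gamma$ equals $b/|b|$ almost everywhere along $\gamma$. The second identity also gives

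$$\lambda|_{\{b\ne0\}}=\int|b|^{-1}\,|[\gamma]|\;\chi(d\gamma). \tag{15}$$

In particular, $p_\gamma:=\int|b|^{-1}\,d|[\gamma]|$ is finite for almost every $\gamma$.

Reparametrize such a curve by the integral of $|b|^{-1}$ with respect to arc length. This change of variable is absolutely continuous and has a Lipschitz inverse, because $b$ is bounded. We obtain a $p_\gamma$-periodic solution $y$ of $\dot y=b(y)$ in $D$, whose occupation measure over one period is $|b|^{-1}|[\gamma]|$. The schedule $m_s=\mu_{y(s)}$ is periodic and has $Y=y$. So (15) proves the claim, with weights $p_\gamma\,\chi(d\gamma)$.

*Counting the components.* For $d\le2$, the vector $(\Lambda(g_l))_{l=0}^q$ is thus the mean of a bounded random vector $(\Lambda_m(g_l))_{l=0}^q$. In finite dimension, the mean lies in the convex hull of the values. Hence some finite convex combination of the $\Lambda_m$ satisfies (14).

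Now vary its weights so as to minimize the integral of $g_0$, subject to the other $q$ inequalities and to the weights summing to one. A basic optimal solution of this linear program has at most $q+1$ positive weights. It still satisfies (14), so the corresponding mixture is optimal. ■

**Proof of Theorem 4.10.** With one state, Assumption 4.1 holds with $W=\phi=1$ and $\nu$ the unit mass, and $\mathcal M$ is the set of probabilities on $\mathbf A$. The other assumptions are immediate in each example. In (b) and (c) the objective is zero.

(a) Let $\mathbf A=\{1,\dots,q+1\}$, with holding time $a$ under control $a$, and let $z=(q+2)/2$. Put

$$c_l(a)=\mathbf I_{[a=l]}-\frac1{q+1}\quad(1\le l<q),\qquad c_q(a)=z-a-\sum_{1\le l<q}c_l(a).$$

Minimize $J(\pi,a^2)$ subject to $\Phi(\pi,c_l)\le0$ for $1\le l\le q$.

Consider a feasible mixture of stationary policies, with random occupation measure $\mu$, and let $\bar\mu=\mathbf E\mu$. Adding the inequalities $\bar\mu(c_l)\le0$ gives $\bar\mu(a)\ge z$. Hence

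$$J(\pi,a^2)=\mathbf E\,\frac{\mu(a^2)}{\mu(a)}\ge\bar\mu(a)\ge z .$$

Equality holds exactly when $\mu$ is almost surely a point mass and all constraints are tight. Tightness means that $\bar\mu$ is uniform. By Theorem 4.6 the value is therefore $z$, and every optimal mixture has $q+1$ distinct components.

For the second assertion, take $\mathbf A=\{1,2\}$ and minimize $J(\pi,1)$ subject to $\Phi(\pi,a-3/2)\le0$. Tossing a fair coin at each stage is feasible and costs $2/3$. A feasible mixture of the two deterministic stationary policies gives weight at most $1/2$ to control $2$, so it costs at least $3/4$.

(b) Let $\mathbf A=\{1/10,\,19/10\}^2$, with increment $a=(a^{(1)},a^{(2)})$ under control $a$. Impose the constraints

$$\Phi(\pi,-1)\le-1,\qquad J^1(\pi,a^{(2)})\le\frac{11}{12},\qquad J^2(\pi,1)\le\frac{25}{24}. \tag{16}$$

For a mixture of stationary policies with random mean increment $(u_1,u_2)$, they read

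$$\mathbf Eu_1\le1,\qquad\mathbf E\frac{u_2}{u_1}\le\frac{11}{12},\qquad\mathbf E\frac1{u_2}\le\frac{25}{24}.$$

The right sides add up to $71/24<3$. This is impossible, because $u_1+u_2/u_1+1/u_2\ge3$ by the arithmetic–geometric mean inequality.

On the other hand, let

$$y(s)=\Big(1+\tfrac7{25}\cos3s,\ 1+\tfrac7{25}\sin3s\Big).$$

Each coordinate of $y+\dot y$ is within $7\sqrt{10}/25<9/10$ of $1$. So there is a product probability $m_s$ on $\mathbf A$ with mean $y(s)+\dot y(s)$. This schedule is periodic and has $Y=y$.

Over one period, $y_1+\dot y_1$ has mean $1$. The functions $1/y_1$, $1/y_2$ and $y_2/y_1$ all have mean $(1-(7/25)^2)^{-1/2}=25/24$. Since $\dot y_2=3(y_1-1)$, the mean of $(y_2+\dot y_2)/y_1$ is

$$\frac{25}{24}+3\Big(1-\frac{25}{24}\Big)=\frac{11}{12}.$$

By (11), the log-periodic policy satisfies (16) with equality.

(c) Let $\mathbf A\subset(0,\infty)^3$ be a smoothly embedded two-dimensional torus. Let $\omega$ be the tangent vector field that equals $\alpha(1,\sqrt2)$ in angular coordinates. Choose $\alpha>0$ so small that $\tau(a):=a+\omega(a)$ has positive coordinates, and let $\tau(a)$ be the increment under control $a$.

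The flow of $\omega$ has no periodic orbit and no fixed point. It preserves the image $\lambda^*$ of Haar measure. Put $z_i=\int a^{(i)}\,d\lambda^*$, and impose

$$J^i\big(\pi,(a^{(i)})^2\big)\le z_i\quad(i=1,2,3),\qquad\Phi\Big(\pi,\sum_{i=1}^3\big(\tau^i-2a^{(i)}+z_i\big)\Big)\le0. \tag{17}$$

Let $y$ be an orbit of $\omega$ with $y(0)$ distributed as $\lambda^*$, and let $m_s$ be the point mass at $y(s)$. This schedule is steady and has $Y=y$. By Lemma 5.4, its policy satisfies (17) with equality, so the problem is feasible.

For a policy under which the limits exist, define

$$R(\pi):=\sum_{i=1}^3\Big\{J^i\big(\pi,(a^{(i)})^2\big)+\lim_{n\to\infty}\frac1nE^\pi\sum_{k<n}\big[\tau^i(a_k)-2a_k^{(i)}\big]\Big\}.$$

The constraints (17) imply $R(\pi)\le0$. For a log-periodic policy with schedule $m$ of period $p$, Lemma 5.4 gives

$$R(\pi)=\frac1p\int_0^p\int_{\mathbf A}\sum_{i=1}^3\frac{(a^{(i)}-Y_i(s))^2}{Y_i(s)}\,m_s(da)\,ds .$$

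If this were zero, $m_s$ would be the point mass at $Y(s)$ for almost every $s$. Then $Y$ would lie in $\mathbf A$ and satisfy $\dot Y=\tau(Y)-Y=\omega(Y)$. This is impossible because $Y$ is periodic.

Hence $R(\pi)>0$ for every log-periodic policy. By dominated convergence, the limits also exist for any mixture of such policies, and $R$ is again positive. No such mixture satisfies (17). ■
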